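# Limits of the Spectral Embedding of Regularized Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a constant to the adjacency matrix is a common way of improving the spectral embedding of a graph. De Lara and Bonald explained its benefits by showing that, on a union of cliques, the signs of the embedding isolate the blocks from the largest to the smallest. We determine how far this explanation goes. For $K$ cliques, we show that the first $k$ dimensions put a total mass of at most $\frac14\ln K+O(1)$ outside the $k$ largest blocks, whatever the gaps between block sizes, and we construct graphs attaining this bound. For bipartite graphs, we construct block models whose embedding isolates the blocks in exactly the reverse order, and whose leading dimensions concentrate on the smallest blocks. This disproves an extension stated in their paper.

## 1 Introduction

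Spectral embedding represents the nodes of a graph by the entries of a few eigenvectors. Let $A$ be the adjacency matrix of an undirected weighted graph of $n$ nodes, $D$ its degree matrix and $L=D-A$ its Laplacian. Complete graph regularization (Amini et al., 2013) replaces $A$ by $A_\alpha=A+\alpha J$, where $\alpha>0$ and $J$ is the all-ones matrix. With $D_\alpha$ and $L_\alpha$ the corresponding degree and Laplacian matrices, the embedding in dimension $k$ solves
$$L_\alpha X=D_\alpha X\Lambda,\qquad X^TD_\alpha X=I,\tag{1}$$
for the $k$ smallest eigenvalues. The first column of $X$ is constant.

Most analyses of regularization compare the embedding of a random graph with that of its expectation (Qin & Rohe, 2013; Joseph & Yu, 2016; Le et al., 2017), while Zhang & Rohe (2018) argue through conductance. De Lara & Bonald (2020) solve a deterministic model. They prove that, for disjoint cliques, the signs of column $k$ separate the $k-1$ largest blocks from the others, and conclude that the embedding focuses on the largest blocks. They give the same result for bipartite graphs whose blocks have the same size ranking in both parts, and state that this assumption can be removed.

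Signs do not tell where an embedding is concentrated, although this is what matters to an algorithm like K-Means. We therefore study the *leakage*, the mass of columns $2,\dots,k$ outside the $k$ largest blocks. We show that its worst-case value on $K$ cliques lies between $\frac14\ln K-0.19$ and $\frac14\ln K+1$. For bipartite graphs with arbitrary block sizes, both conclusions fail: the order given by the signs can be fully reversed, and the leakage can exceed $k-\frac32$, out of a total mass of $k-1$.

Leakage measures the rotation of an eigenspace. The bounds of Davis & Kahan (1970) on such rotations depend on an eigengap, as do the logarithmic bounds of Beckermann & Townsend (2017) for Cauchy-like matrices. Ours does not. The closest work comes from physics, where the analogous quantity is the Anderson integral. Its logarithmic growth for Schrödinger operators was predicted by Anderson (1967), and a logarithmic lower bound was proved by Gebert et al. (2014). For rank-one perturbations, Gebert (2017) expresses a related determinant through the perturbed and unperturbed eigenvalues. To our knowledge, the sharp worst-case bound of Lemma 1 is new.

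Section 2 reduces the embedding to the compression of a symmetric matrix. Section 3 gives the bounds on leakage and Section 4 the results on bipartite graphs. Section 5 works out two examples and Section 6 concludes.

## 2 Compression of Block Models

The *compression* of a symmetric matrix $S$ to a subspace $E$ is the operator on $E$ obtained by applying $S$ and projecting orthogonally onto $E$. A nonzero vector $f\in E$ is an eigenvector for the eigenvalue $t$ if and only if $(S-tI)f\in E^\perp$.

Let $\tau=\alpha n$, so that $D_\alpha=D+\tau I$ and $L_\alpha=L+\tau I-\alpha J$. Define
$$S=\tau D_\alpha^{1/2}(L+\tau I)^{-1}D_\alpha^{1/2}-\tau I,\qquad w=D_\alpha^{1/2}1_n.\tag{2}$$

**Proposition 1.** *For any graph, columns $2,3,\dots$ of $D_\alpha^{1/2}X$ are unit eigenvectors of the compression of $S$ to $w^\perp$, in decreasing order of eigenvalues.*

*Proof.* Let $x$ be a column of $X$ other than the first, with eigenvalue $\lambda>0$. Then $f=D_\alpha^{1/2}x$ is orthogonal to $w$. Apply $(L+\tau I)^{-1}$ to (1). Since $1_n$ is an eigenvector of this matrix, the vector $x-\lambda(L+\tau I)^{-1}D_\alpha x$ is a multiple of $1_n$. Thus $(S-tI)f$ is a multiple of $w$, with $t=\tau(1-\lambda)/\lambda$. The $n-1$ vectors $f$ so obtained form a basis of $w^\perp$, and $t$ decreases with $\lambda$. ∎

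The next result is the classical secular equation (Golub, 1973).

**Proposition 2.** *Let $S$ be any real symmetric matrix, with orthonormal eigenvectors $e_j$ and eigenvalues $s_1>\dots>s_k>s_{k+1}\ge s_{k+2}\ge\cdots$. Let $w$ be a vector whose weights $\omega_j=(w^Te_j)^2$ are positive for $j\le k$, and let*
$$g(z)=\sum_j\frac{\omega_j}{z-s_j}.$$
*The $k-1$ largest eigenvalues of the compression of $S$ to $w^\perp$ are simple. They are the zeros $t_l\in(s_l,s_{l-1})$ of $g$, for $l=2,\dots,k$. Their unit eigenvectors are $f^l\propto(S-t_lI)^{-1}w$, so that*
$$(e_j^Tf^l)^2=\frac{\omega_j(t_l-s_j)^{-2}}{-g'(t_l)}.\tag{3}$$

*Proof.* On $(s_l,s_{l-1})$, the function $g$ decreases from $+\infty$ to $-\infty$. At its zero $t_l$, the vector $(S-t_lI)^{-1}w$ is orthogonal to $w$, and is thus an eigenvector of the compression. By Cauchy interlacing, at most $k-1$ eigenvalues of the compression exceed $s_k$. ∎

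Now consider $K$ disjoint cliques of sizes $n_1>\dots>n_K$. As in De Lara & Bonald (2020), cliques include self-loops, so the diagonal blocks of $A$ are all-ones matrices. The normalized indicator $e_j$ of clique $j$ is an eigenvector of the matrix $S$ in (2), with
$$s_j=n_j,\qquad\omega_j=n_j(n_j+\tau).$$
Here $\omega_j$ is the volume of block $j$ in the regularized graph. The vector $w$ lies in the span of $e_1,\dots,e_K$, and $S$ vanishes on the orthogonal complement of this span. Columns $2,\dots,K$ are therefore given by the compression of $\mathrm{diag}(n_1,\dots,n_K)$ to the hyperplane orthogonal to $(\sqrt{\omega_1},\dots,\sqrt{\omega_K})$.

## 3 Leakage of Block Models

The *mass* of column $l$ on a set of nodes is the sum of $(D_\alpha)_{ii}X_{il}^2$ over this set. By (1), each column has total mass 1. Let $P_{jl}$ be the mass of column $l$ on the $j$-th largest block. The leakage in dimension $k$ is
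$$\ell_k=\sum_{l=2}^k\sum_{j>k}P_{jl}.$$

The upper bound rests on the following inequality. The idea is to write the leakage as the derivative of a holomorphic function, and to apply the Schwarz–Pick lemma.

**Lemma 1.** *In the setting of Proposition 2,*
$$\sum_{l=2}^k\sum_{j>k}(e_j^Tf^l)^2\le\frac14\ln\frac{\omega_1+\dots+\omega_k}{\omega_k}.$$

*Proof.* We may assume $k\ge2$ and, after a shift, $s_k=0$. Write $g=g_++g_-$, where $g_+$ contains the terms $j\le k$. In $g_-$, discard the terms of weight zero and merge those with the same pole. If no term remains, the left-hand side is zero. Otherwise, by (3), it equals
$$\ell=\sum_{l=2}^k\frac{g_-'(t_l)}{g'(t_l)}.$$

Let $\Omega=\mathbb C\setminus(-\infty,0]$. Logarithms and square roots are the principal ones. For $\theta\in\Omega$, define
$$G_\theta(z)=g_+(z)+g_-(z/\theta)=\sum_{j\le k}\frac{\omega_j}{z-s_j}+\sum_{j>k}\frac{\theta\omega_j}{z-\theta s_j}.$$
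The poles of $G_\theta$ are distinct, have nonzero residues, and include $0$. Its zeros are thus nonzero, and are exactly the roots of the polynomial $Q_\theta$ obtained by clearing denominators. The leading coefficient $\sum_{j\le k}\omega_j+\theta\sum_{j>k}\omega_j$ does not vanish on $\Omega$, so these roots vary continuously with $\theta$.

*Location of the zeros.* The imaginary part of $g_+(z)$ is a negative multiple of $\operatorname{Im}z$, and that of $g_-(z/\theta)$ is a negative multiple of $\operatorname{Im}(z/\theta)$. At a zero $z$, the numbers $\operatorname{Im}z$ and $\operatorname{Im}(z/\theta)$ therefore have opposite signs or both vanish. If $\theta>0$, all zeros are real. If $\theta$ is not real, either $z$ or $-z$ has an argument strictly between $0$ and $\arg\theta$.

In both cases, $\operatorname{Re}(z/\sqrt\theta)\ne0$. Since $\Omega$ is connected, the number of zeros with $\operatorname{Re}(z/\sqrt\theta)>0$, counted with multiplicity, is constant. At $\theta=1$, these zeros are $t_2,\dots,t_k$. Denote them in general by $t_2(\theta),\dots,t_k(\theta)$. They lie in $\Omega$, and we set
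$$\Phi(\theta)=\sum_{l=2}^k\log t_l(\theta).$$
This function is holomorphic on $\Omega$, being locally equal to $\frac1{2\pi i}\oint\log z\,\frac{Q_\theta'(z)}{Q_\theta(z)}\,dz$ over fixed small circles. When $\theta$ is not real, each $\arg t_l(\theta)$ has the strict sign of $\arg\theta$, so $\Phi(\theta)$ is not real.

*Real values.* Let $t_l^0$ be the zero of $g_+$ in $(s_l,s_{l-1})$. For $\theta>0$, this interval contains one zero $t_l(\theta)$ of $G_\theta$. Since $g_-$ is positive on $(0,\infty)$, we have $g_+(t_l(\theta))<0$, and thus $t_l^0<t_l(\theta)<s_{l-1}$. Hence $\Phi(\theta)\in(a,b)$, where
$$a=\sum_{l=2}^k\ln t_l^0,\qquad b=\sum_{l=2}^k\ln s_{l-1}.$$
Taking the residue at $0$ in the factorization
$$g_+(z)=\frac{\omega_1+\dots+\omega_k}{z}\prod_{l=2}^k\frac{z-t_l^0}{z-s_{l-1}}$$
gives $b-a=\ln\big((\omega_1+\dots+\omega_k)/\omega_k\big)$.

*Derivative.* Differentiating $G_\theta(t_l(\theta))=0$ at $\theta=1$ gives $g'(t_l)\,t_l'(1)=t_l\,g_-'(t_l)$. Thus $\Phi'(1)=\ell$.

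By the above, $F=(\Phi-a)/(b-\Phi)$ maps $\Omega$ holomorphically into itself. So $H(\zeta)=\sqrt{F(\zeta^2)}$ maps the right half-plane into itself, with $H(1)>0$. The Schwarz–Pick inequality $|H'(\zeta)|\le\operatorname{Re}H(\zeta)/\operatorname{Re}\zeta$ at $\zeta=1$ gives $F'(1)\le F(1)$. This means that
$$\ell=\Phi'(1)\le\frac{(\Phi(1)-a)(b-\Phi(1))}{b-a}\le\frac{b-a}4.\qquad∎$$

Both of our constructions use the following standard property of graded matrices.

**Lemma 2.** *Let $E\subset\mathbb R^K$ be a subspace of codimension $d$ with no nonzero vector supported on $\{1,\dots,d\}$. Let $E_i$ consist of the vectors of $E$ supported on $\{1,\dots,i\}$. For $i>d$, let $b^i$ be a unit vector of $E_i$ orthogonal to $E_{i-1}$. Let $z_j=\pm R^j$, with fixed signs. Then $b^i_i\ne0$ and, as $R\to\infty$, the compression of $\mathrm{diag}(z)$ to $E$ has eigenvalues $t_i\sim(b_i^i)^2z_i$, with unit eigenvectors $h^i\to b^i$.*

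*Proof.* The dimension of $E_i$ goes from $0$ at $i=d$ to $K-d$ at $i=K$ by steps of at most one. It thus equals $i-d$. So the $b^i$ form an orthonormal basis of $E$, and $b_i^i\ne0$.

In this basis, the compression has entries $C_{ij}=O(R^{\min(i,j)})$, with $C_{ii}=(b_i^i)^2z_i+O(R^{i-1})$. Consider the similar matrix with entries $R^{(i-j)/2}C_{ij}$. Its Gershgorin discs have centers $C_{ii}$ and radii $O(R^{i-1/2})$. They are disjoint for large $R$, which gives the eigenvalues.

If $\xi$ is a unit eigenvector of $C$ for $t_i$, then $t_i\xi_j=(C\xi)_j=O(R^j)$, so $\xi_j\to0$ for $j<i$. Any limit point of the matrix of eigenvectors is thus orthogonal and triangular, hence diagonal. The result follows on choosing the signs of the eigenvectors. ∎

We can now state the first main result.

**Theorem 1.** *For any $K$ disjoint cliques of distinct sizes, any $\alpha>0$ and any $2\le k<K$,*
$$\ell_k\le\min\left\{\frac14\ln\frac{\omega_1+\dots+\omega_k}{\omega_k},\ \ 1+\frac14\ln(K-k)\right\}.$$
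*Conversely, let $K\ge3$ and $k=\lceil K/2\rceil$. There are $K$ cliques of distinct sizes, with $n_1/n_K$ arbitrarily close to 1, such that for all $\alpha>0$,*
$$\ell_k>\frac14\ln k-\frac1{90}.$$

*Proof.* The first upper bound is Lemma 1. For the second, the $K\times K$ matrix $P$ is doubly stochastic, as its entries are the squared entries of an orthogonal matrix. Hence
$$\ell_k\le\sum_{l\le k}\sum_{j>k}P_{jl}=\sum_{l>k}\sum_{j\le k}P_{jl}\le1+\sum_{l\ge k+2}\sum_{j\le k}P_{jl}.$$
Apply Lemma 1 to $-\mathrm{diag}(n_1,\dots,n_K)$, with $K-k$ in place of $k$. The last sum is at most $\frac14\ln\big((\omega_{k+1}+\dots+\omega_K)/\omega_{k+1}\big)\le\frac14\ln(K-k)$.

For the lower bound, take cliques of sizes $N+z_j$, where $z_j=(-1)^{j-1}R^j$ for $j=1,\dots,K$ and $N,R$ are integers. With this indexing, the $k$ largest cliques are those of odd index. Fix $R$ and let $N\to\infty$. All ratios of volumes tend to 1, uniformly in $\alpha$. Since the eigenvalues are simple, the eigenvectors converge to those of the compression of $\mathrm{diag}(z)$ to $1_K^\perp$, uniformly in $\alpha$.

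Now let $R\to\infty$. Lemma 2 applies with $d=1$ and the Helmert basis:
$$b^i=\frac{(1,\dots,1,\,1-i,\,0,\dots,0)}{\sqrt{i(i-1)}},\qquad i=2,\dots,K,$$
where $1-i$ is in position $i$. The $k-1$ largest eigenvalues are those of index $i=2l+1$, for $l=1,\dots,k-1$. The vector $b^{2l+1}$ has $l$ nonzero entries of even index, so the leakage tends to
$$\sum_{l=1}^{k-1}\frac{l}{2l(2l+1)}=\frac14\sum_{l=1}^{k-1}\frac2{2l+1}.$$
Expanding $\ln\frac{1+y}{1-y}$ at $y=1/(2l+1)$ gives
$$\ln\frac{l+1}l-\frac2{2l+1}<\frac{2y^3}{3(1-y^2)}=\frac1{6l(l+1)(2l+1)}.$$
These errors sum to less than $\frac1{36}+\frac1{60}=\frac4{90}$. The limit thus exceeds $\frac14\ln k-\frac1{90}$, and it suffices to take $R$, then $N$, large enough. ∎

On these graphs the first upper bound tends to $\frac14\ln k$, so it cannot be lowered by $1/90$ in any dimension. The largest leakage over all unions of $K$ cliques and all $k$ lies between $\frac14\ln K-0.19$ and $\frac14\ln K+1$.

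The upper bound has two further consequences. First, the small cliques can be replaced by *any* weighted graph whose degrees are less than $n_k$. Indeed, $(L+\tau I)^{-1}\preceq I/\tau$ implies $S\preceq D$, so this graph only contributes eigenvalues less than $n_k$. By Lemma 1, columns $2,\dots,k$ put on it a total mass of at most
$$\frac14\ln k+\frac12\ln\frac{n_1}{n_k},$$
however many nodes it has.

Second, for any graph, $S$ has the same eigenvectors as $D_\alpha^{-1/2}AD_\alpha^{-1/2}$, in the same order. This is the matrix used in degree regularization (Chaudhuri et al., 2012; Qin & Rohe, 2013). Under the assumptions of Proposition 2, Lemma 1 thus compares the two usual types of regularization, with no lower bound on the eigengap.

## 4 Reversal in Bipartite Graphs

Consider a disjoint union of $K$ complete bipartite graphs, called *block pairs*. Pair $j$ has $n_j$ of the $n$ nodes of the first part and $m_j$ of the $m$ nodes of the second. Following De Lara & Bonald (2020), we add $\alpha$ to all entries of the biadjacency matrix and solve (1) for the resulting bipartite graph. Let $p_j=n_j/n$ and $q_j=m_j/m$. We call *size* of pair $j$ the quantity
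$$\rho_j=\frac{p_jq_j}{(p_j+\alpha)(q_j+\alpha)},$$
which is $1-\mu_j$ in their notation.

Their Theorem 2 states that column $k$ isolates the $k-1$ largest pairs when $p$ and $q$ are both decreasing. The discussion that follows extends this to arbitrary $p$ and $q$, with pairs ranked by size. (The text there says decreasing $\mu_j$. The theorem and the two limiting cases discussed show that decreasing $1-\mu_j$ is meant.)

Our second main result shows that the opposite order can occur in every dimension at once. The proofs for this section are in the appendix.

**Theorem 2.** *Let $K\ge3$, $\alpha>0$ and $\varepsilon>0$. There is a bipartite block model with $K$ pairs of distinct sizes, whose first $K$ eigenvalues are simple, such that:*

1. *For each $k=2,\dots,K$, column $k$ has one strict sign on all nodes of the $k-1$ smallest pairs, and the opposite sign on all other nodes.*
2. *For $2\le k\le(K+1)/2$, the mass of column $k$ on the $(k-1)$-th smallest pair is at least $1-\frac1{K-2k+3}-\varepsilon$.*

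For $2\le k\le K/4$ and $\varepsilon$ small, each of the columns $2,\dots,k$ has mass at most $2/K$ outside the $k-1$ smallest pairs. Hence
$$\ell_k>k-\tfrac32,$$
and no logarithmic bound holds for bipartite graphs.

The faulty step is in the proof of Lemma 5 of De Lara & Bonald (2020), where a sign that may depend on $j$ is treated as constant. Their Theorem 2 relies on this lemma too. It is nevertheless true, by a different argument and with the thresholds $1-\rho_j$ replaced by $1-\sqrt{\rho_j}$.

**Proposition 3.** *If $p$ and $q$ are strictly decreasing, then for $k=2,\dots,K$, the $k$-th eigenvalue satisfies $\rho_k<(1-\lambda_k)^2<\rho_{k-1}$, and the signs of column $k$ separate the first $k-1$ pairs from the others.*

## 5 Examples

The extremal graphs of Theorems 1 and 2 have very large blocks of nearly equal sizes. The following examples show that the same effects occur without fine tuning.

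### 5.1 Cliques of consecutive sizes

Take cliques of sizes $1,2,\dots,K$, with $K=4N$ and $k=2N$. Then $\ell_k$ is of order $\ln K$, uniformly in $\alpha$. The upper bound is given by Theorem 1.

For the lower bound, let $t$ be the zero of $g$ in $(i,i+1)$, where $2N<i<3N$. The equation $\sum_jj(j+\tau)/(t-j)=0$ can be written
$$\sum_{j=1}^K\frac1{t-j}=\frac Kt+\frac n{t(t+\tau)}\in(0,4).$$
The terms $j\ne i,i+1$ sum to $\ln\frac i{K-i}+O(1)=O(1)$. So $t$ is bounded away from the integers, and $\sum_j(t-j)^{-2}=O(1)$. A clique of size $j>N$ has at least $1/16$ of the largest volume. By (3), it carries a mass of at least $c(i+1-j)^{-2}$, for an absolute constant $c>0$. Summing over $N<j\le2N<i<3N$ gives the claim.

### 5.2 Toy bipartite graph

Take two stars and a 4-cycle, with $(n_j,m_j)=(a,1),(1,a),(2,2)$ and $a\ge3$. For fixed $\alpha$ and large $a$, the stars have size of order $1/a$ and the cycle has size of order $1/a^2$. Yet column 2 isolates the cycle, for all $a$ and $\alpha$.

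To see this, exchange the first two blocks of the second part. The biadjacency matrix becomes symmetric, so the values $1-\lambda_k$, $k\le3$, are the absolute values of the real eigenvalues of the stochastic matrix
$$T=\mathrm{diag}(1+\tau,\,a+\tau,\,2+\tau)^{-1}\,\Pi\,(I+\alpha J)\,\mathrm{diag}(a,1,2).$$
Here $\tau=\alpha(a+3)$ and $\Pi$ exchanges the first two coordinates. We have $\det T<0$ and
$$\operatorname{tr}T-1=\frac\alpha{2+\tau}\left(\frac a{1+\tau}-\frac{a-2}{a+\tau}\right)>0.$$
Of the two nontrivial eigenvalues, one is negative and the other, $\sigma$, is positive and larger in absolute value. The eigenvector $x$ for $\sigma$ gives column 2 on both parts. The first two equations of $Tx=\sigma x$ yield
$$(\sigma(1+\tau)+a)\,x_1=(\sigma(a+\tau)+1)\,x_2.$$
So $x_1$ and $x_2$ have the same sign. By orthogonality to the constant column, they are nonzero and $x_3$ has the opposite sign.

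## 6 Conclusion and Perspectives

On cliques, the regularized embedding focuses on the largest blocks in mass as well as in sign, up to a leakage whose worst-case value is $\frac14\ln K+O(1)$. On bipartite graphs, the order of the blocks is guaranteed when both parts rank them in the same way, and can be entirely reversed otherwise.

Two questions remain open. The first is whether $\ell_k\le\frac14\ln k+O(1)$ holds on cliques when both $K/k$ and $n_1/n_k$ are unbounded. The second is whether the leakage is logarithmic under the assumption of Proposition 3.

## References

- A. A. Amini, A. Chen, P. J. Bickel, and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *The Annals of Statistics*, 41(4), 2013.
- P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Physical Review Letters*, 18, 1967.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 2017.
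- K. Chaudhuri, F. Chung, and A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. In *COLT*, 2012.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1), 1970.
- N. De Lara and T. Bonald. Spectral embedding of regularized block models. In *ICLR*, 2020. arXiv:1912.10903.
- M. Gebert. On an integral formula for Fredholm determinants related to pairs of spectral projections. arXiv:1705.02796, 2017.
- M. Gebert, H. Küttler, and P. Müller. Anderson's orthogonality catastrophe. *Communications in Mathematical Physics*, 329, 2014.
- G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15(2), 1973.
- A. Joseph and B. Yu. Impact of regularization on spectral clustering. *The Annals of Statistics*, 44(4), 2016.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
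- C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51(3), 2017.
- T. Qin and K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. In *NIPS*, 2013.
- Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

## Appendix

## A Reversal in Bipartite Graphs

The regularized biadjacency matrix has rank $K$, so the first $K$ columns of $X$ are those with $\sigma=1-\lambda>0$. By (1), such a column is constant on blocks. Its values $x_j,y_j$ on the two parts of pair $j$ satisfy
$$\sigma(q_j+\alpha)x_j=q_jy_j+\alpha\bar y,\qquad\sigma(p_j+\alpha)y_j=p_jx_j+\alpha\bar x,\tag{4}$$
where $\bar x=\sum_jp_jx_j$ and $\bar y=\sum_jq_jy_j$.

Let $u_j=\sqrt{p_j(q_j+\alpha)}\,x_j$ and $v_j=\sqrt{q_j(p_j+\alpha)}\,y_j$. Then (4) reads $Mv=\sigma u$ and $M^Tu=\sigma v$, where
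$$M=\mathrm{diag}(\beta)(I+\alpha J)\,\mathrm{diag}(\gamma),\qquad\beta_j^2=\frac{p_j}{q_j+\alpha},\quad\gamma_j^2=\frac{q_j}{p_j+\alpha}.\tag{5}$$
Thus column $k$ has the signs of the $k$-th pair of unit singular vectors $(u,v)$ of $M$, and its mass on pair $j$ is $(u_j^2+v_j^2)/2$. Moreover, $\rho_j=(\beta_j\gamma_j)^2$, so the sizes are ordered as the diagonal entries of $M$.

We first show that $\beta$ and $\gamma$ can be chosen freely.

**Lemma 3.** *Let $M=\mathrm{diag}(\beta)(I+\alpha J)\,\mathrm{diag}(\gamma)$, for arbitrary positive vectors $\beta,\gamma$. There are positive probability vectors $p,q$ whose matrix (5) is a positive multiple of $M$.*

*Proof.* By the Perron–Frobenius theorem, the largest singular value $\sigma$ of $M$ has positive singular vectors $u,v$. Set $p_j=\beta_ju_j/U$ and $q_j=\gamma_jv_j/V$, with $U=\beta^Tu$ and $V=\gamma^Tv$. The equations $Mv=\sigma u$ and $M^Tu=\sigma v$ become
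$$\frac{p_j}{q_j+\alpha}=\frac V{\sigma U}\,\beta_j^2,\qquad\frac{q_j}{p_j+\alpha}=\frac U{\sigma V}\,\gamma_j^2.$$
The matrix associated with $p,q$ is therefore $M/\sigma$. ∎

*Proof of Theorem 2.* Let $0<\delta\le1/(4K)$. For $j=1,\dots,K$, define
$$r_j=1+\delta^{K-j},\qquad\beta_j=r_j^{1/2},\qquad\gamma_j=r_j^{-1/2},\qquad z_j=(-1)^{K-j}R^j.$$
Let $\Gamma=\mathrm{diag}(z)$ and
$$M_0=I+\alpha\beta\gamma^T,\qquad M_\eta=(I+\eta\Gamma)M_0(I+\eta\Gamma).$$
We choose $\delta$ small, then $R$ large, then $\eta>0$ small. The matrix $M_\eta$ has the form required by Lemma 3, and its diagonal entries are $(1+\alpha)(1+\eta z_j)^2$. The sizes are thus ordered as the $z_j$. From largest to smallest, the pairs are $K,K-2,K-4,\dots,K-3,K-1$.

Let $E=\{\beta,\gamma\}^\perp$. Then $E^\perp$ consists of the vectors $(\gamma_j\psi(r_j))_j$, with $\psi$ an affine function.

*Step 1: singular values.* Both $M_0$ and $M_0^T$ are the identity on $E$ and preserve $E^\perp$. The two singular values $\sigma_+\ge\sigma_-$ on $E^\perp$ satisfy
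$$\sigma_+\sigma_-=1+\alpha K,\qquad\sigma_+^2+\sigma_-^2=2+2\alpha K+\alpha^2\|\beta\|^2\|\gamma\|^2.$$
Since $\beta^T\gamma=K$ and $\beta,\gamma$ are not proportional,
$$(\sigma_+^2-1)(\sigma_-^2-1)=\alpha^2\big(K^2-\|\beta\|^2\|\gamma\|^2\big)<0.$$
So $\sigma_+>1>\sigma_-$.

Consider the symmetric matrix with off-diagonal blocks $M_\eta$ and $M_\eta^T$ and zero diagonal blocks. At $\eta=0$, its eigenspace for the eigenvalue 1 is $\{(h,h):h\in E\}$. The compression of its derivative to this eigenspace identifies with twice the compression of $\Gamma$ to $E$. By Lemma 2 with $d=2$, for large $R$ the latter has distinct eigenvalues $t_3,\dots,t_K$, ordered as $z_3,\dots,z_K$, with unit eigenvectors $h^3,\dots,h^K$.

First-order perturbation theory for symmetric matrices (Kato, 1966, Chapter II) now applies. As $\eta\to0$, the singular values of ranks $2,\dots,K-1$ are $1+2\eta t_i+o(\eta)$, and their singular vectors tend to $(h^i,h^i)$. The singular vectors of rank $K$ tend to those of $\sigma_-$, denoted by $(u^-,v^-)$. All singular values are simple for small $\eta>0$.

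*Step 2: the limiting basis.* Fix $i\ge3$ and let $b^i$ be as in Lemma 2. Since $b^i$ is orthogonal to $E_{i-1}$, there is an affine function $\psi_i$ such that $b_j^i=\gamma_j\psi_i(r_j)$ for $j<i$. No coordinate vector belongs to $E$, so $\psi_i\ne0$ and $(b_i^i)^2<1$.

The orthogonality of $b^i$ to the vector $(\gamma_j(r_i-r_j))_j$ gives
$$\sum_{j<i}\frac{r_i-r_j}{r_j}\,\psi_i(r_j)=0.$$
So $\psi_i$ vanishes at the mean $c_i$ of $r_1,\dots,r_{i-1}$ with weights $(r_i-r_j)/r_j$. These weights lie between $(r_i-1)/4$ and $r_i-1$, so each is more than a fraction $1/(4K)$ of their sum. Therefore $c_i-1>(r_{i-1}-1)/(4K)\ge r_{i-2}-1$, and
$$r_{i-2}<c_i<r_{i-1}.\tag{6}$$
We choose the sign of $b^i$ so that $\psi_i(r)$ is a positive multiple of $c_i-r$.

*Step 3: signs of columns $2,\dots,K-1$.* Since $(\Gamma-t_iI)h^i\in E^\perp$, there is an affine function $\psi$ such that
$$(1-z_j/t_i)\,h_j^i=\gamma_j\psi(r_j),\qquad j=1,\dots,K.$$
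Let $R\to\infty$. The equations for $j=1,2$ show that $\psi\to\psi_i$. By (6), for large $R$, the right-hand side is positive for $j\le i-2$ and negative for $j\ge i-1$.

The factor $1-z_j/t_i$ tends to 1 for $j<i$, and to $1-(b_i^i)^{-2}<0$ for $j=i$. For $j>i$, it diverges with sign $(-1)^{j-i+1}$. Hence $h^i$ is negative on
$$N_i=\{i-1,\,i+1,\,i+3,\dots\}\cap\{1,\dots,K\}$$
and positive elsewhere. There are two cases.

- If $K-i$ is even, $h^i$ gives column $k=(K-i)/2+2$. The set $N_i$ consists of the $(K-i)/2+1=k-1$ smallest pairs.
- If $K-i$ is odd, $h^i$ gives column $k=(K+i-1)/2$. The set $N_i$ consists of the $(K-i+3)/2$ largest pairs, so its complement consists of the $k-1$ smallest.

*Step 4: signs of column $K$.* The positive matrices $M_0$ and $M_0^T$ preserve the cone generated by $\beta$ and $\gamma$. By power iteration, the singular vectors $u^+,v^+$ of $\sigma_+$ lie in this cone. Since $1<r_j\le2$, the numbers $\gamma_ju_j^+$ are within a factor 2 of one another.

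The vector $u^-$ lies in $E^\perp$ and is orthogonal to $u^+$. Thus $u_j^-=C\gamma_j(r_j-c)$, where $C\ne0$ and $c$ is the mean of the $r_j$ with weights $\gamma_ju_j^+$. As $r_K=2$, we get $c-1\ge1/(2K)>\delta$, so $r_{K-1}<c<r_K$. Likewise, $v_j^-=C'\gamma_j(r_j-c')$ with $r_{K-1}<c'<r_K$.

Comparing the coefficients of $\gamma$ in $M_0v^-=\sigma_-u^-$, in the basis $(\beta,\gamma)$, gives $C'c'=\sigma_-Cc$. So $C$ and $C'$ have the same sign. Column $K$ therefore separates the largest pair from the $K-1$ smallest.

*Step 5: masses.* Let $\delta\to0$. The orthogonality of $b^i$ to $(\gamma_j(r_j-1))_j$ gives $b_i^i=O(\delta)$. The normalized weights defining $c_i$ tend to $1/(i-1)$. For $j<i$, we thus have $\gamma_j\to1$ and
$$\frac{c_i-r_j}{r_{i-1}-1}\longrightarrow\frac1{i-1}-1_{\{j=i-1\}}.$$
It follows that $(b_{i-1}^i)^2\to1-\frac1{i-1}$. For $2\le k\le(K+1)/2$, column $k$ corresponds to $i=K-2k+4$, and pair $i-1$ is the $(k-1)$-th smallest. This gives the second claim, with strict inequality, for a suitable choice of $\delta$, $R$ and $\eta$.

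Finally, Lemma 3 provides vectors $p,q$ for $M_\eta$. The singular values are simple and all required inequalities are strict, so they remain true for rational probability vectors close enough to $p,q$. Multiplying these by a common denominator gives the integers $n_j,m_j$. ∎

*Proof of Proposition 3.* Consider the convex set of pairs $(p,q)$ of positive, strictly decreasing probability vectors. Call $(p,q)$ *good* if, for each $k=2,\dots,K$, the system (4) has a solution with $\sqrt{\rho_k}<\sigma<\sqrt{\rho_{k-1}}$ in which $x_j,y_j$ are positive for $j<k$ and negative for $j\ge k$. We show that the set of good pairs is nonempty, open and closed in this convex set.

If $p=q$ is rational, setting $x=y$ in (4) gives the clique model. By Propositions 1 and 2, it has the solutions $x_j=1/(n_j-t)$ and $\sigma=t/(t+\tau)$, with $t\in(n_k,n_{k-1})$. Since $\sqrt{\rho_j}=n_j/(n_j+\tau)$, this pair is good.

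At a good pair, the $K-1$ values of $\sigma$ and the value 1 are distinct. All singular values of $M$ are then simple, so nearby pairs are good.

Now take a limit of good pairs, and fix $k$. By compactness, (4) has a solution with $x,y\ne0$ that satisfies the required inequalities in the weak sense, together with the orthogonality relations
$$\sum_jp_j(q_j+\alpha)x_j=\sum_jq_j(p_j+\alpha)y_j=0.$$
Choose $q_*\in(q_k,q_{k-1})$. Since $q$ is decreasing and $x\ne0$,
$$(q_*+\alpha)\,\bar x=\sum_jp_j(q_*-q_j)x_j<0.$$
Similarly, $\bar y<0$. Let $\Delta_j=(p_j+\alpha)(q_j+\alpha)(\sigma^2-\rho_j)$. Elimination in (4) gives
$$\Delta_jx_j=\alpha\big(\sigma(p_j+\alpha)\bar y+q_j\bar x\big)<0,\qquad\Delta_jy_j=\alpha\big(\sigma(q_j+\alpha)\bar x+p_j\bar y\big)<0.$$
None of $\Delta_j,x_j,y_j$ vanishes, so all inequalities are strict and the limit is good. By connectedness, all pairs are good. ∎
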